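\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\def\hat{\widehat}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
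\newcommand{\indep}{\perp\!\!\!\perp}

\title{Continuous Treatment Effects with Surrogates and Scarce Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A costly primary outcome is often measured on a small share of a study, while covariates, treatment and short-term surrogates are recorded for everyone. \citet{zeng2024} proved that a doubly robust estimator of the dose-response function is asymptotically normal in this setting, provided that the labeling probability stays away from zero and two products of nuisance errors are small. We allow the labeling probability to vanish, and we replace the product conditions by a weaker one that is necessary and sufficient in the worst case over nuisance classes of given metric entropy. We also find the worst-case minimax error up to constants, for arbitrary entropy bounds, and attain it with one adaptive estimator. Besides the sampling error, it has three terms. Two come from the labeling and treatment mechanisms. The third couples the labeled and unlabeled samples and matters only when labels are scarce. It shows that surrogates can improve the rate of convergence as well as the variance, and can reduce by a polynomial factor the amount of unlabeled data needed for inference.
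\end{abstract}

\section{Introduction}

Many studies can afford to measure their primary outcome on only a few participants. A long-term health outcome may require years of follow-up or an expert's review of records, whereas doses, baseline covariates and early responses are available for an entire registry. The early responses are called \textit{surrogates}, and units with a measured primary outcome are called \textit{labeled}. When the unlabeled units far outnumber the labeled ones, it is natural to ask how much of the work of confounding adjustment they can take over.

For binary treatments, \citet{kallus2025} derived the efficiency gains due to surrogates, including the case of a dominant unlabeled sample. \citet{zhang2023} developed doubly robust inference with a vanishing labeling probability. For continuous treatments with complete outcomes, doubly robust methods were given by \citet{kennedy2017} and \citet{colangelo2020}. \citet{takatsu2025} removed the smoothing bias, and \citet{bonvini2022} obtained faster rates in H\"older models by higher-order corrections. \citet{zeng2024} brought surrogates and continuous treatments together. Their main result, Theorem 3, gives asymptotic normality of a local linear estimator with bandwidth $h$. It assumes a labeling probability bounded away from zero, uniformly consistent nuisance estimates, and two products of nuisance errors of order $o_{\Pb}((nh)^{-1/2})$.

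Product conditions cannot be improved when nothing is known except the accuracy of given estimates \citep{balakrishnan2023,jin2024}. They can be improved when a function class is available. \citet{hirshberg2021} showed this for convex Donsker classes. \citet{bradic2019} showed that, in approximately sparse partially linear models, root-$n$ estimation requires just one of the two sparsity indices to exceed $1/2$. Closest to our work, \citet{guetal2026}, \citet{gu2026} and \citet{hu2026} obtained sharp rates in partially linear models for general classes with given approximation and stochastic errors, and the first two papers also give estimators for average treatment effects. These results concern one pair of nuisance functions and one sample size, and the last three describe each class at a single level of complexity.

This paper strengthens Theorem 3 of \citet{zeng2024} in three ways. First, we obtain their normal limit under a weaker nuisance condition, and for any label fraction. Second, we prove that this condition is sharp for arbitrary entropy bounds on the four nuisance functions, and we find the minimax error when it fails. Third, we show that with scarce labels the error is not the sum of one contribution from each mechanism. There is a further term, involving three nuisance functions and both sample sizes, through which surrogates affect the rate. To our knowledge this term is new, and it is the main finding of the paper.

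Section \ref{sec:setup} fixes notation and Section \ref{sec:id} recalls identification. Section \ref{sec:dr} contains the estimator and the main theorems. Section \ref{sec:example} works out how much unlabeled data is needed under polynomial entropy bounds, and Section \ref{sec:discussion} discusses limitations. Proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

\subsection{Data Structure}

We observe $n$ independent copies of $\bZ=(\bV,A,\bS,R,RY)$. Here $\bV$ contains the covariates, $A$ is a real-valued treatment, $\bS$ contains the surrogates, $Y$ is the primary outcome, and $R\in\{0,1\}$ indicates that $Y$ was measured. Put $\bX=(\bV,\bS)$. The law of $\bZ$ may change with $n$. We do not restrict the dimension of $\bX$ or require it to have a density. A number $p=p_n\in(0,1]$, supplied by the analyst, gives the order of magnitude of the label fraction. If that fraction does not vanish, one can take $p=1$.

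\subsection{Estimand and Nuisance Functions}

Let $Y^t$ and $\bS^t$ be the potential outcomes under dose $t$. The target is the dose-response function $\theta(t)=\E[Y^t]$ at a point $a$. Let $\pi(t\mid\bv)$ and $f(t)$ be the conditional and marginal densities of $A$, and set $w=f/\pi$. Let $\rho(A,\bX)=\Pb(R=1\mid A,\bX)$, and write $(\T g)(A,\bV)=\E[g(A,\bX)\mid A,\bV]$. Our four nuisance functions are
\[
\mu(A,\bX)=\E[Y\mid A,\bX,R=1],\qquad r=p/\rho,\qquad \tau=\T\mu,\qquad u=1/\pi .
\]

Fix a bandwidth $h\le 1/6$, and let $I(t)$ be the indicator of the window $|t-a|\le h$. The effective numbers of all units and of labeled units in the window are
\[
N=nh,\qquad M=pnh .
\]
We assume throughout that $M\ge\max(8,\log N)$. The kernel $K$ is bounded, vanishes outside $[-1,1]$ and integrates to one, and $\kappa(t)=K((t-a)/h)$. Errors are measured in the local norm
\[
\|g\|^2=\int g^2\,d\nu,\qquad \int g\,d\nu=h^{-1}\E[I(A)g(A,\bX)].
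\]
Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $K$ and on the bound $B$ introduced below.

\section{Identification}\label{sec:id}

The following conditions are imposed for doses $t$ in the window.

\begin{assumption}\label{asm:1}
(Consistency) $(Y,\bS)=(Y^t,\bS^t)$ whenever $A=t$.
\end{assumption}
\begin{assumption}
(Exchangeability) $(Y^t,\bS^t)\indep A\mid\bV$.
\end{assumption}
\begin{assumption}
(Missing at random) $R\indep Y^t\mid \bV,\bS^t,A=t$.
\end{assumption}
\begin{assumption}\label{asm:4}
(Overlap at scale $p$) For a known $B\ge3$ we have $\pi(t\mid\bv)\ge1/B$, $f(t)\le B$ and $p/B\le\rho(t,\bx)\le Bp$. The outcome takes values in $[0,1]$.
\end{assumption}

Theorem 1 of \citet{zeng2024} states that the first three assumptions, together with positivity of $\pi$ and $\rho$, give $\theta(t)=\E[\tau(t,\bV)]$. Hence the smoothed curve satisfies
\begin{equation}\label{eq:target}
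\theta_h(a):=h^{-1}\int\kappa(t)\theta(t)\,dt=\int\kappa u\tau\,d\nu .
\end{equation}
We state most results for $\theta_h(a)$, so that they need no smoothness in the dose. The difference $\theta_h(a)-\theta(a)$ is an ordinary kernel bias and depends on $\theta$ alone. Assumptions \ref{asm:1}--\ref{asm:4} are in force from now on.

\section{Doubly Robust Estimation}\label{sec:dr}

Section \ref{sec:char} gives the bias of a doubly robust signal. Section \ref{sec:proc} constructs nuisance estimates designed to make this bias small, and Section \ref{sec:theory} analyzes them.

\subsection{Doubly Robust Characterization}\label{sec:char}

For bounded candidate functions $(\hat\mu,\hat r,\hat\tau,\hat u)$, put $\hat U=\hat\mu(A,\bX)+p^{-1}R\,\hat r(A,\bX)\{Y-\hat\mu(A,\bX)\}$ and
\[
\psi(\bZ;\hat\mu,\hat r,\hat\tau,\hat u)=\frac{\kappa(A)}{h}\,\hat u(A,\bV)\{\hat U-\hat\tau(A,\bV)\}+\frac1h\int\kappa(t)\hat\tau(t,\bV)\,dt .
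\]
This is a kernel-weighted version of the pseudo-outcome of \citet{zeng2024}, in a form close to that of \citet{colangelo2020}.

\begin{prop}\label{prop:bias}
For fixed candidates, let $b=\T\{(\hat r-r)(\mu-\hat\mu)/r\}$. Then $\E[\hat U\mid A,\bV]=\tau+b$ and
\[
\E[\psi(\bZ;\hat\mu,\hat r,\hat\tau,\hat u)]-\theta_h(a)
=-\int\kappa\hat u\,\frac{(r-\hat r)(\mu-\hat\mu)}{r}\,d\nu-\int\kappa(u-\hat u)(\tau-\hat\tau)\,d\nu .
\]
\end{prop}

Product conditions arise from applying the Cauchy--Schwarz inequality to these two integrals. We instead choose the candidates so that the two errors in each integral are nearly orthogonal.

\subsection{Estimation Procedure}\label{sec:proc}

\paragraph{Codebooks.} For each $\eta\in\{\mu,r,\tau,u\}$ the analyst supplies nonempty sets of functions
\[
\cC_{\eta,0}\subset\cC_{\eta,1}\subset\cdots,\qquad \log_2|\cC_{\eta,j}|\le 2^j .
\]
We call them \textit{codebooks}. Their members have the same arguments as $\eta$. They take values in $[0,1]$ for $\mu$ and $\tau$, in $[1/B,B]$ for $r$, and in $[0,B]$ for $u$. A codebook may be a net of a function class or a set of quantized neural networks. It may also contain estimates trained on an independent sample, on which we then condition.

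The noise levels for searching over $2^j$ bits, with the labeled units and with the whole sample, are
\[
\lambda_j=\sqrt{2^j/M},\qquad \omega_j=\sqrt{2^j/N}\le\lambda_j .
\]
We use the levels $j_0\le j\le j_1$, where $j_0$ and $j_1$ are the least integers with $2^{j_0}\ge\log M$ and $2^{j_1}\ge4B^4N$.

\paragraph{Forecasts.} The observations are processed in order. Before seeing $\bZ_i$ we form forecasts $\hat\mu_i,\hat r_i,\hat\tau_i,\hat u_i$ of the nuisance functions on the window. Let $\cG_j=\cC_{\mu,j}\cup\cC_{\tau,j}$. For every $g\in\cG_{j_1}$ we also form a forecast $\hat F_{g,i}(t,\bv)$ of $\T g$. These auxiliary forecasts do not appear in $\psi$. They can be checked without labels, and so they let the surrogates of unlabeled units correct $\hat\tau_i$ and $\hat u_i$.

Each forecast is checked against a function $G$, with the same arguments as the forecast, by the score in Table \ref{tab:scores}. The mean of the score is proportional to $\int G\,d_\eta\,d\nu$, where $d_\eta$ is the error in the last column.

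\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
Index $\eta$ & Forecast & Range & Noise $z_j$ & Score $\xi_\eta(G)$ & Error $d_\eta$\\
\midrule
$\mu$ & $\hat\mu$ & $[0,1]$ & $\lambda_j$ & $IGR(Y-\hat\mu)$ & $(\mu-\hat\mu)/r$\\
$r$ & $\hat r$ & $[1/B,B]$ & $\lambda_j$ & $IG(p-R\hat r)$ & $(r-\hat r)/r$\\
$\tau$ & $\hat\tau$ & $[-B^2,B^2]$ & $\lambda_j$ & $pIG(\hat U-\hat\tau)$ & $\tau+b-\hat\tau$\\
$u$ & $\hat u$ & $[0,B]$ & $\omega_j$ & $\int I(t)G(t,\bV)dt-IG\hat u$ & $u-\hat u$\\
$g\in\cG_{j_1}$ & $\hat F_g$ & $[0,1]$ & $\omega_j$ & $IG(g-\hat F_g)$ & $\T g-\hat F_g$\\
\bottomrule
\end{tabular}
\caption{Forecasts and scores. In the scores, functions without arguments are evaluated at $\bZ$.}
\label{tab:scores}
\end{table}

\paragraph{Tests.} An \textit{atom} of level $j$ is a member of one of the four codebooks at level $j$, one of the four main forecasts, or a forecast $\hat F_g$ with $g\in\cG_j$. A \textit{contrast} of level $j$ is a difference of two such atoms, multiplied by $1$, $\kappa$ or $\kappa\hat u$. Every contrast is admissible for the indices $\mu$ and $r$. For the other indices, a contrast is admissible if it uses neither $\hat\mu$, $\hat r$ nor their codebooks, so that it is a function of $(t,\bv)$.

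A \textit{test} $k$ of level $j$ consists of an index $\eta(k)\in\{\mu,r,\tau,u\}\cup\cG_j$, an admissible contrast $G$ of level $j$, a sign, and an integer $0\le l\le\lceil\log_2N\rceil$. Its test function is
\[
G_k=\operatorname{clip}(\pm2^lz_jG),
\]
where $z_j$ is the noise level of $\eta(k)$ and $\operatorname{clip}$ truncates to $[-1/(6B^2),1/(6B^2)]$. There are finitely many tests. A test function depends on the current forecasts, and $G_{k,i}$ denotes its value at step $i$.

\begin{algorithm}[ht]
\caption{Sequential Doubly Robust Estimation}\label{alg}
For $j_0\le j\le j_1$, divide a total weight $2^{-j}$ equally among the tests of level $j$. Call the resulting weights $W_{k,0}$. For $i=1,\dots,n$:
\begin{enumerate}
\item Forecasting: Put $\Psi_{\eta,i}=\sum_{k:\eta(k)=\eta}W_{k,i-1}G_{k,i}$. Choose the forecasts so that
\begin{equation}\label{eq:fixed}
\hat\eta_i=\Pi_\eta(\hat\eta_i+\Psi_{\eta,i})\quad\text{for every index }\eta,
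\end{equation}
where $\Pi_\eta$ projects onto the range in Table \ref{tab:scores}, and $\hat\eta_i$ means $\hat F_{g,i}$ when $\eta=g$. Solve first for $\hat\tau_i,\hat u_i,(\hat F_{g,i})_g$ at each $(t,\bv)$, and then for $\hat\mu_i,\hat r_i$ at each $(t,\bx)$.
\item Evaluation: Set $\psi_i=\psi(\bZ_i;\hat\mu_i,\hat r_i,\hat\tau_i,\hat u_i)$.
\item Updating: Set $W_{k,i}=W_{k,i-1}(1+\xi_{k,i})$, where $\xi_{k,i}$ is the score $\xi_{\eta(k)}(G_{k,i})$ at $\bZ_i$.
\end{enumerate}
Return $\hat\theta(a)=n^{-1}\sum_i\psi_i$ and $\hat v^2=ph\,n^{-1}\sum_i\psi_i^2$.
\end{algorithm}

Algorithm \ref{alg} defines the estimator. Lemma \ref{lem:cal} in the appendix shows that \eqref{eq:fixed} has a measurable solution, and any such solution may be used.

Several ingredients are borrowed. Choosing forecasts so that no mixture of tests gains weight is defensive forecasting \citep{vovk2005,chernov2010}. The resulting guarantee is a form of multiaccuracy \citep{hebert2018}, which \citet{kim2022} used to protect against unknown propensity scores. Averaging signals whose nuisance functions are fitted to past observations follows \citet{luedtke2016}. Our analysis uses chaining \citep{dudley1967}, with truncation in the spirit of \citet{ossiander1987}.

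\subsection{Theoretical Results}\label{sec:theory}

We first compare $\hat\theta(a)$ with an oracle, then derive its limit law, and finally show that the conditions cannot be weakened.

\subsubsection{Oracle Estimation Theory}

The \textit{profile} of a nuisance function is the nonincreasing sequence of its approximation errors,
\[
e_{\eta,j}=\min_{g\in\cC_{\eta,j}}\|g-\eta\|,\qquad\text{and we put}\qquad \bar e_j=\min(e_{\mu,j},e_{\tau,j}).
\]
For a profile $e$ and a noise sequence $z\in\{\lambda,\omega\}$, the \textit{crossing level} is $J(e,z)=\min\{j\ge j_0:e_j\le z_j\}$. All profiles are at most $2B^2$, so all crossing levels are at most $j_1$. For two such pairs, with crossing levels $J$ and $J'$, define
\[
\cD(e,z;e',z')=\sum_{j_0\le j<\max(J,J')}\min(e_j,z_j)\,\min(e'_j,z'_j).
\]
The factor $\min(e_j,z_j)$ is the size of a component of complexity $2^j$ that the profile allows and the data cannot detect. The sum pairs such components only at equal levels of complexity. Our remainder is $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
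\begin{equation}\label{eq:Delta}
\Delta_1=\cD(e_\mu,\lambda;e_r,\lambda),\qquad
\Delta_2=\cD(e_\tau,\omega;e_u,\omega),\qquad
\Delta_3=\cD(\bar e,\lambda;e_u,\omega).
\end{equation}
Write $J_\mu=J(e_\mu,\lambda)$, $J_r=J(e_r,\lambda)$, $J_\tau=J(e_\tau,\omega)$ and $J_u=J(e_u,\omega)$, and let
\[
\delta=\max(\lambda_{J_\mu},\lambda_{J_r},\omega_{J_\tau},\omega_{J_u}).
\]
The condition $\delta\to0$ is a consistency requirement, with no rate attached.

\begin{theorem}\label{thm:oracle}
Let $\widetilde\theta(a)=n^{-1}\sum_i\psi(\bZ_i;\mu,r,\tau,u)$ be the oracle estimator. For all codebooks and all laws satisfying Assumptions \ref{asm:1}--\ref{asm:4},
\[
\E|\hat\theta(a)-\widetilde\theta(a)|\lesssim\Delta+\frac{\delta}{\sqrt M}+\frac{\log M}{M},
\qquad
\E|\hat\theta(a)-\theta_h(a)|\lesssim\frac1{\sqrt M}+\Delta .
\]
\end{theorem}

The algorithm does not use the profiles, and it is not told which nuisance functions are the simple ones.

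The term $\Delta_1$ is the cost of unknown labeling, paid at the labeled sample size. The term $\Delta_2$ is the cost of confounding, paid at the full sample size as though every unit were labeled. The term $\Delta_3$ is the extra cost of adjusting for confounding with few labels. It satisfies $\Delta_3\le p^{-1/2}\Delta_2$, so it is invisible when $p$ is fixed. It depends on the better of the profiles of $\mu$ and $\tau$. A simple regression of $Y$ on $(A,\bV,\bS)$ therefore helps even when $\tau$ is complicated, and no model for the law of the surrogates is needed.

The next result compares $\Delta$ with the usual products of errors.

\begin{prop}\label{prop:product}
Let $\check\mu,\check r,\check\tau,\check w$ be estimates from an independent sample, with errors $\epsilon_\mu,\epsilon_r,\epsilon_\tau,\epsilon_w$ in the norm $\|\cdot\|$. Suppose that $M\to\infty$ and that $f$ is Lipschitz on the window, with a fixed constant. There are codebooks, built from these estimates and $B$ alone, for which
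\[
\Delta\lesssim\epsilon_\mu\epsilon_r+\epsilon_\tau\epsilon_w+o(M^{-1/2}),\qquad
\delta\lesssim\max(\epsilon_\mu,\epsilon_r,\epsilon_\tau,\epsilon_w)+o(1).
\]
Here the constants also depend on the Lipschitz constant.
\end{prop}

\subsubsection{Asymptotic Normality}

Let $\sigma^2$ be the variance function of \citet{zeng2024}, and let $v^2$ be its kernel average on the scale of the labels:
\begin{align*}
\sigma^2(t)&=\E\Big[w^2(t,\bV)\Big\{\frac{\Var(Y\mid A=t,\bX,R=1)}{\rho(t,\bX)}+\Var(\mu(t,\bX)\mid A=t,\bV)\Big\}\,\Big|\,A=t\Big],\\
v^2&=p\int K^2(y)\,\frac{\sigma^2(a+hy)}{f(a+hy)}\,dy .
\end{align*}

\begin{theorem}\label{thm:normal}
(Asymptotic normality) Let the law, the codebooks and $p$ vary with $n$. Assume
\begin{enumerate}
\item $h\to0$ and $M\to\infty$;
\item $v$ is bounded away from zero;
\item $\delta\to0$ and $\sqrt M\,\Delta\to0$, in probability if the codebooks come from an independent sample.
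\end{enumerate}
Then
\[
\sqrt M\,\{\hat\theta(a)-\theta_h(a)\}/v\overset{d}{\to}\mathcal N(0,1),\qquad \hat v/v\overset{P}{\to}1 .
\]
In particular, suppose that the law is fixed, $p=1$, $K$ is symmetric, $\theta$ is twice continuously differentiable near $a$, $\sigma^2/f$ is continuous at $a$, and $nh^5=O(1)$. Then
\begin{equation}\label{eq:zeng}
\sqrt{nh}\Big(\hat\theta(a)-\theta(a)-\frac{h^2\theta''(a)}{2}\int y^2K(y)dy\Big)\overset{d}{\to}\mathcal N\Big(0,\frac{\sigma^2(a)\int K^2}{f(a)}\Big).
\end{equation}
\end{theorem}

The limit \eqref{eq:zeng} is the conclusion of Theorem 3 of \citet{zeng2024}. Suppose that each of their nuisance estimates converges at some rate uniformly over doses in the window, and that the two products of rates are $o((nh)^{-1/2})$. Then condition 3 holds by Proposition \ref{prop:product}. (Their formulation takes the supremum over doses after multiplying, so it also allows the more accurate estimate of a pair to change within the window. Proposition \ref{prop:product} does not address that case.) Section \ref{sec:example} shows that condition 3 also holds far outside the range of product conditions. Consistency in the supremum norm is not needed, and $p$ may vanish.

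As in \citet{takatsu2025}, the smoothing bias can be removed without extra smoothness. If $\theta$ is a fixed, twice continuously differentiable curve, $Mh^4=O(1)$, and the first two moments of $K$ vanish, then $\hat\theta(a)\pm1.96\,\hat v/\sqrt M$ has asymptotic coverage $95\%$ for $\theta(a)$ itself.

\subsubsection{Lower Bounds}

Let $\eps=(\eps_\mu,\eps_r,\eps_\tau,\eps_u)$ be any four nonincreasing sequences in $[0,1]$. Define $\Delta(\eps)$ and $\delta(\eps)$ by using them as profiles. Given codebooks $\cC$, let $\cP(\cC,\eps)$ be the set of laws satisfying Assumptions \ref{asm:1}--\ref{asm:4}, with $v\ge1/3$ and $e_{\eta,j}\le\eps_{\eta,j}$ for all $\eta$ and $j$. Taking the worst case over $\cC$ means that only the entropy of the nuisance classes is specified. The estimators $\check\theta$ below may depend on both $\cC$ and $\eps$.

\begin{theorem}\label{thm:lower}
Let $\bV$ and $\bS$ take values in $[0,1]$.
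\begin{enumerate}
\item[(a)] For every $\eps$,
\[
\sup_{\cC}\ \inf_{\check\theta}\ \sup_{P\in\cP(\cC,\eps)}\E_P|\check\theta-\theta_h(a)|\asymp M^{-1/2}+\Delta(\eps).
\]
\item[(b)] Suppose $h\to0$, $M\to\infty$ and $\delta(\eps)\to0$, where $\eps$ may depend on $n$. Then $\sqrt M\Delta(\eps)\to0$ if and only if, for every sequence of codebooks, some estimator satisfies $\sqrt M\{\check\theta-\theta_h(a)\}/v\overset{d}{\to}\mathcal N(0,1)$ uniformly over $\cP(\cC,\eps)$.
\item[(c)] If the infimum in (a) is restricted to estimators that do not use $\bS$, the left side is $\gtrsim\cD(\eps_\tau,\lambda;\eps_u,\omega)$, whatever $\eps_\mu$ may be.
\end{enumerate}
\end{theorem}

Part (c) says that discarding the surrogates replaces $\min(\eps_\mu,\eps_\tau)$ by $\eps_\tau$ in $\Delta_3$.

The theorem also covers the unsmoothed target. The curves in the proof of (a) are $\theta(t)=1/2+\Gamma'\phi_0((t-a)/h)$, where $\phi_0$ is a fixed smooth bump with $\phi_0(0)=1$ and $\Gamma'\lesssim M^{-1/2}+\Delta(\eps)$. If $h^\gamma\asymp M^{-1/2}+\Delta(\eps)$, they lie in a fixed H\"older ball of order $\gamma$. Over that ball the lower bound of order $h^\gamma$ therefore holds for $\theta(a)$. By Theorem \ref{thm:oracle}, $\hat\theta(a)$ attains it when the moments of $K$ of positive order below $\gamma$ vanish.

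\section{An Example: Polynomial Entropy}\label{sec:example}

Suppose that $\eta$ belongs to a class whose log covering number at radius $\epsilon$, in the supremum norm, is $O(\epsilon^{-1/s_\eta})$. Unions of nets then give codebooks with $e_{\eta,j}=O(2^{-js_\eta})$. For a H\"older ball, $s_\eta$ is smoothness divided by dimension, but the class need not be smooth or convex.

\begin{corollary}\label{cor:poly}
Let $\eps_{\eta,j}=2^{-js_\eta}$, where $s_\eta>0$ and $s_\eta\ne1/2$, and put $\bar s=\max(s_\mu,s_\tau)$. Define
\[
\Theta(s,m;s',m')=\frac{\min(k,k')}{\sqrt{mm'}}+\max(k,k')^{-(s+s')},\qquad k=m^{\frac1{1+2s}},\quad k'=m'^{\frac1{1+2s'}} .
\]
As $M\to\infty$, with constants depending on the exponents,
\[
\Delta_1\asymp\Theta(s_\mu,M;s_r,M),\qquad\Delta_2\asymp\Theta(s_\tau,N;s_u,N),\qquad\Delta_3\asymp\Theta(\bar s,M;s_u,N).
\]
If $N\asymp M^\zeta$ with $\zeta\ge1$, then $\sqrt M\Delta\to0$ exactly when both of the following hold:
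\begin{enumerate}
\item[(i)] $\max(s_\mu,s_r)>1/2$;
\item[(ii)] $\max(s_\tau,s_u)>1/2$, or
\begin{equation}\label{eq:zeta}
\zeta>\max\left\{\frac{1+2\min(s_\tau,s_u)}{2(s_\tau+s_u)},\ \frac{1+2s_u}{2(\bar s+s_u)}\right\}.
\end{equation}
\end{enumerate}
\end{corollary}

Consider first a fixed label fraction, so that $\zeta=1$. An entropy exponent $s$ guarantees the estimation rate $N^{-s/(1+2s)}$ on the window. At these rates a product condition requires $ss'>1/4$ for each pair. Corollary \ref{cor:poly} requires only $\max(s,s')>1/2$, which is the threshold found by \citet{bradic2019} under approximate sparsity. Below this threshold a pair contributes $N^{-(s+s')/(1+2\min(s,s'))}$. For $s\ne s'$, this exponent exceeds the product exponent $s/(1+2s)+s'/(1+2s')$. It also exceeds $(s+s')/(1+s+s')$, the exponent obtained by optimizing the size of the class in the one-learner bound of \citet{gu2026} for partially linear models.

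With scarce labels, no amount of unlabeled data replaces (i), whereas \eqref{eq:zeta} says exactly how much compensates for complicated confounding. For instance, take $s_u=2/5$ and $s_\tau=1/10$, with labels assigned completely at random at a known rate, so that (i) holds. Table \ref{tab:example} lists the resulting requirements. A surrogate that simplifies the outcome regression lowers the necessary size of $N$ from $M^{9/5}$ to $M^{6/5}$. The product condition needs more than this even if $\tau$ is estimated as accurately as with complete labels.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Setting & Requirement for normality\\
\midrule
Product condition, $\tau$ estimated at rate $M^{-1/12}$ & $\zeta>15/8$\\
Sharp threshold when $s_\mu\le1/10$ & $\zeta>9/5$\\
Product condition, $\tau$ estimated at rate $N^{-1/12}$ & $\zeta>18/11$\\
Sharp threshold when $s_\mu\ge7/20$ & $\zeta>6/5$\\
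\bottomrule
\end{tabular}
\caption{Requirements on $N\asymp M^\zeta$ for $s_u=2/5$ and $s_\tau=1/10$. The product conditions use the rate $N^{-2/9}$ for $u$. By Theorem \ref{thm:lower}(c), estimators that ignore $\bS$ cannot attain the rate $M^{-1/2}$ when $\zeta<9/5$.}
\label{tab:example}
\end{table}

\section{Discussion}\label{sec:discussion}

We have determined when entropy bounds on the nuisance functions permit oracle inference on a dose-response curve with partially labeled outcomes. In the analysis of \citet{zeng2024}, the gain from surrogates is a constant factor in the variance. When labels are scarce, surrogates can also change the rate, because they allow unlabeled units to take over part of the confounding adjustment.

There are two main limitations. The lower bounds hold for the worst classes of a given entropy. Particular classes with linear structure, such as H\"older balls, can be easier, and there higher-order methods \citep{bonvini2022} may do better. Also, Algorithm \ref{alg} enumerates its codebooks and solves a fixed-point problem. It establishes what is statistically possible, and we make no claim that it is computationally efficient. Efficient versions for specific classes, and a sharp theory for surrogates so accurate that $\Var(Y\mid A,\bX,R=1)\to0$, are natural next questions.

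\appendix
\section{Proofs}

Write $\E_i$ for expectation given $\bZ_1,\dots,\bZ_{i-1}$. For sequences of functions $G=(G_i)_{i\le n}$ and $G'=(G'_i)_{i\le n}$, put
\[
\ip{G}{G'}=\frac1n\sum_{i=1}^n\int G_iG_i'\,d\nu,\qquad\|G\|^2=\ip GG .
\]
A fixed function is treated as a constant sequence, which agrees with the earlier norm. From Section \ref{app:lemmas} on, symbols such as $\hat\mu$, $b$ and $d_\eta$ denote the sequences produced by Algorithm \ref{alg}. The measure $\nu$ has mass at most $2B$, and $\T$ is a contraction in $\|\cdot\|$.

\subsection{Proof of Proposition \ref{prop:bias}}
\begin{proof}
Since $\rho=p/r$,
\begin{equation}\label{eq:Umean}
\E[\hat U\mid A,\bX]=\hat\mu+(\hat r/r)(\mu-\hat\mu)=\mu+(\hat r-r)(\mu-\hat\mu)/r .
\end{equation}
Applying $\T$ gives the first claim. For any bounded $G(t,\bv)$,
\begin{equation}\label{eq:riesz}
\E\int I(t)G(t,\bV)\,dt=h\int Gu\,d\nu .
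\end{equation}
Hence $\E[\psi]=\int\kappa\hat u(\tau+b-\hat\tau)\,d\nu+\int\kappa u\hat\tau\,d\nu$. Subtracting \eqref{eq:target} leaves $\int\kappa\hat ub\,d\nu-\int\kappa(u-\hat u)(\tau-\hat\tau)\,d\nu$. The operator $\T$ in $b$ can be dropped from the first integral because $\kappa\hat u$ is a function of $(A,\bV)$.
\end{proof}

\subsection{Two Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:cal}
Equation \eqref{eq:fixed} has a solution that is jointly measurable in the past data and the evaluation point. For any such solution there is an event $\mathcal E$, of probability at least $1-2/M$, on which
\begin{equation}\label{eq:cal}
|\ip{G}{d_\eta}|\lesssim z_j(\|G\|+1/N)
\end{equation}
for all $j_0\le j\le j_1$, all $\eta\in\{\mu,r,\tau,u\}\cup\cG_j$, and all contrasts $G$ of level $j$ admissible for $\eta$. Here $z_j$ is the noise level of $\eta$.
\end{lemma}

\begin{proof}
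\textbf{Step 1: Existence.} Fix the past data and the evaluation point. Each of the two blocks of \eqref{eq:fixed} asks for a fixed point of a continuous map from a finite-dimensional compact box into itself. Brouwer's theorem provides one. The distance between a point and its image is continuous in the point and measurable in the remaining variables. The minimizers of such a function over a compact set admit a measurable selection \citep[Theorem 18.19]{aliprantis2006}.

\textbf{Step 2: Moments of the scores.} Put $N_\eta=M$ for $\eta\in\{\mu,r,\tau\}$ and $N_\eta=N$ otherwise, so that $z_j^2=2^j/N_\eta$. Let $G$ be a bounded function determined by the past, with the same arguments as the forecast. Then
\begin{equation}\label{eq:moments}
\E_i\xi_\eta(G)=\frac{N_\eta}{n}\int G\,d_{\eta,i}\,d\nu,\qquad
\E_i\xi_\eta(G)^2\lesssim\frac{N_\eta}{n}\int G^2d\nu,\qquad
|\xi_\eta(G)|\le3B^2\sup|G| .
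\end{equation}
The means follow from $\rho=p/r$, \eqref{eq:Umean} and \eqref{eq:riesz}. For the second moments, each of the first three scores is at most a constant times $I|G|(R+p)$ in absolute value, and $\E[(R+p)^2\mid A,\bX]\lesssim p$. For the index $u$, use $(\int IG\,dt)^2\le2h\int IG^2dt$ and \eqref{eq:riesz}. The remaining bounds follow from the ranges in Table \ref{tab:scores}. In particular $|\xi_{k,i}|\le1/2$, so all weights stay positive.

\textbf{Step 3: Two supermartingales.} Equation \eqref{eq:fixed} implies $\Psi_{\eta,i}\,(y-\hat\eta_i)\le0$ for every $y$ in the range of the forecast. Each $d_{\eta,i}$ is a positive multiple of $y-\hat\eta_i$ for such a $y$. For $\eta=\tau$ this uses $\tau+b_i\in[-B^2,B^2]$, which follows from \eqref{eq:Umean} and $0\le\hat r_i/r\le B^2$. The scores are linear in $G$, so
\[
\E_i\sum_k(W_{k,i}-W_{k,i-1})=\sum_\eta\frac{N_\eta}{n}\int\Psi_{\eta,i}\,d_{\eta,i}\,d\nu\le0 .
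\]
Thus $\E\sum_kW_{k,n}\le1$. Next put
\[
L_k=\sum_{i=1}^n(\E_i\xi_{k,i}-2\E_i\xi_{k,i}^2),\qquad W'_k=W_{k,0}\,e^{L_k}\prod_{i=1}^n(1+\xi_{k,i})^{-1}.
\]
For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence $\E_i(1+\xi_{k,i})^{-1}\le\exp(-\E_i\xi_{k,i}+2\E_i\xi_{k,i}^2)$, and $\E\sum_kW'_k\le1$.

Let $\mathcal E$ be the event that $\sum_kW_{k,n}\le M$ and $\sum_kW_k'\le M$. Markov's inequality gives $\Pb(\mathcal E)\ge1-2/M$. On $\mathcal E$,
\[
e^{L_k}=W_{k,n}W'_k/W_{k,0}^2\le M^2/W_{k,0}^2 .
\]
There are $O(2^{3\cdot2^j}\log N)$ tests of level $j$, and $\log\log N\le\log M\le2^j$. Therefore $L_k\lesssim2^j$ for every test of level $j$.

\textbf{Step 4: Removing the truncation.} By \eqref{eq:moments}, the last bound gives $\ip{G_k}{d_\eta}\lesssim\|G_k\|^2+z_j^2$. The errors $d_\eta$ are bounded, and $|y-\operatorname{clip}(y)|\le6B^2y^2$. Using both signs, we obtain
\[
|\ip G{d_\eta}|\lesssim z_j(2^l\|G\|^2+2^{-l}),\qquad0\le l\le\lceil\log_2N\rceil .
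\]
This holds for all $l$ at once. Since $\|G\|\lesssim1$, we can choose $l$ with $2^{-l}\asymp\|G\|+1/N$, which proves \eqref{eq:cal}.
\end{proof}

\begin{lemma}\label{lem:pair}
If $(e,z)$ and $(e',z')$ have crossing levels $J\le J'$, then
\[
z_Jz'_J+\sum_{j=J}^{J'}e_jz'_j\lesssim\cD(e,z;e',z')+\frac{\log M}{M}.
\]
\end{lemma}
\begin{proof}
For $J\le j<J'$, the $j$th summand of $\cD$ equals $e_jz'_j$. If $J>j_0$, the summand at $J-1$ equals $z_Jz_J'/2$. If $J=j_0$, then $z_Jz'_J\le\lambda_{j_0}^2\le2\log M/M$. Finally, $e_{J'}z'_{J'}$ is at most $z_Jz_J'$ when $J=J'$, and at most $\sqrt2\,e_{J'-1}z'_{J'-1}$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}
\begin{proof}
Put $\Lambda=\Delta+\log M/M$, and let $\eta^{(j)}\in\cC_{\eta,j}$ attain $e_{\eta,j}$. By Proposition \ref{prop:bias}, $n^{-1}\sum_i\E_i\psi_i-\theta_h(a)=-Q_1-Q_2$, where
\[
Q_1=\ip{\kappa\hat u(r-\hat r)}{d_\mu}=\ip{\kappa\hat u(\mu-\hat\mu)}{d_r},\qquad Q_2=\ip{\kappa(u-\hat u)}{\tau-\hat\tau}.
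\]
In Steps 1--4 we work on $\mathcal E$ and show that $|Q_1|+|Q_2|\lesssim\Lambda$.

We use two facts repeatedly. First, a noise sequence grows geometrically and is $O(1)$ at any of its crossing levels. The terms $z_j/N$ from \eqref{eq:cal} therefore add up to $O(1/N)\lesssim\Lambda$ along each chain below. Second, if $x^2\lesssim y(x+1/N)$ and $y\ge1/N$, then $x\lesssim y$.

\textbf{Step 1: Accuracy of $\hat\mu$, $\hat r$ and $\hat u$.} Let $\eta\in\{\mu,r,u\}$, $J=J_\eta$ and $x=\|\eta-\hat\eta\|$. The error $d_\eta$ is $\eta-\hat\eta$ times a function with values in $[1/B,B]$. Apply \eqref{eq:cal} to $G=\eta^{(J)}-\hat\eta$ and use $e_{\eta,J}\le z_J$:
\[
x^2/B-Bz_Jx\le\ip G{d_\eta}\lesssim z_J(x+z_J).
\]
Thus
\begin{equation}\label{eq:acc}
\|\mu-\hat\mu\|\lesssim\lambda_{J_\mu},\qquad\|r-\hat r\|\lesssim\lambda_{J_r},\qquad\|u-\hat u\|\lesssim\omega_{J_u}.
\end{equation}
Both error factors in $b$ are bounded, so $\|b\|\lesssim\min(\lambda_{J_\mu},\lambda_{J_r})$. Put $J_*=\min(J_\tau,J_u)$. Lemma \ref{lem:pair}, applied to $\Delta_1$ and to $\Delta_2$, gives
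\begin{equation}\label{eq:cross}
\|b\|^2\lesssim\Lambda,\qquad\omega_{J_*}^2\lesssim\Lambda,\qquad\text{and hence}\qquad\omega_{J_*}\|b\|\lesssim\Lambda .
\end{equation}

\textbf{Step 2: Bounding $Q_1$.} Suppose $J_r\le J_\mu$, and write
\[
r-\hat r=(r^{(J_r)}-\hat r)+\sum_{j=J_r}^{J_\mu-1}(r^{(j+1)}-r^{(j)})+(r-r^{(J_\mu)}).
\]
After multiplication by $\kappa\hat u$, all terms but the last are contrasts, and we apply \eqref{eq:cal} with index $\mu$. For the last term we use Cauchy--Schwarz and \eqref{eq:acc}. By Lemma \ref{lem:pair},
\[
|Q_1|\lesssim\lambda_{J_r}^2+\sum_{j=J_r}^{J_\mu}e_{r,j}\lambda_j+1/N\lesssim\Lambda .
\]
If $J_\mu<J_r$, use the second expression for $Q_1$ and exchange $\mu$ and $r$.

\textbf{Step 3: Proxies for $\tau$.} Let $g_j\in\cG_j$ be whichever of $\mu^{(j)}$ and $\tau^{(j)}$ has the smaller approximation error. Since $\T\mu=\tau$ and $\T\tau^{(j)}=\tau^{(j)}$, we have $\|\T g_j-\tau\|\le\bar e_j$. Put $H_j=\hat F_{g_j}$, so that $\tau-H_j=(\tau-\T g_j)+d_{g_j}$. For every contrast $G$ of level $l\ge j$ that is admissible for $g_j$, \eqref{eq:cal} gives
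\begin{equation}\label{eq:weak}
|\ip G{\tau-H_j}|\lesssim(\bar e_j+\omega_l)(\|G\|+1/N).
\end{equation}
Let $\bar J=J(\bar e,\lambda)$, and note that $\bar J\le\min(J_\mu,J_\tau)$. We claim that
\begin{align}
\|H_{j+1}-H_j\|&\lesssim\bar e_j+\omega_j&&(j_0\le j<j_1),\label{eq:D1}\\
\|\tau-H_j\|&\lesssim\bar e_j+\omega_{J_\tau}&&(j_0\le j\le J_\tau),\label{eq:D2}\\
\|H_{\bar J}-\hat\tau\|&\lesssim\lambda_{\bar J}+\|b\|.\label{eq:D3}
\end{align}
These follow, in order, from the identities
\begin{align*}
\|G\|^2&=\ip G{\tau-H_j}-\ip G{\tau-H_{j+1}},&G&=H_{j+1}-H_j,\\
\|G\|^2&=\ip G{\tau-H_j}+\ip G{\tau^{(J_\tau)}-\tau},&G&=\tau^{(J_\tau)}-H_j,\\
\|G\|^2&=\ip G{d_\tau}-\ip Gb-\ip G{\tau-H_{\bar J}},&G&=H_{\bar J}-\hat\tau .
\end{align*}
The three contrasts have levels $j+1$, $J_\tau$ and $\bar J$. Bound the right sides by \eqref{eq:weak}, \eqref{eq:cal} and Cauchy--Schwarz, using $e_{\tau,J_\tau}\le\omega_{J_\tau}$ and $\bar e_{\bar J}\le\lambda_{\bar J}$. Note that \eqref{eq:D1} makes successive proxies close even when neither is close to $\tau$.

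We also need the following bound for $J_u\le k\le J_\tau$:
\begin{equation}\label{eq:tail}
|\ip{\kappa(u-u^{(k)})}{\tau-H_k}|\lesssim e_{u,k}\bar e_k+\Lambda .
\end{equation}
The part $\tau-\T g_k$ of $\tau-H_k$ contributes $O(e_{u,k}\bar e_k)$. For the part $d_{g_k}$, write
\[
u-u^{(k)}=\sum_{j=k}^{J_\tau-1}(u^{(j+1)}-u^{(j)})+(u-u^{(J_\tau)}).
\]
Apply \eqref{eq:cal} with index $g_k$ to the increments. For the last term, use $\|d_{g_k}\|\lesssim\bar e_k+\omega_{J_\tau}$, which follows from \eqref{eq:D2}. The total is of order at most $e_{u,k}\bar e_k+\sum_{j=k}^{J_\tau}e_{u,j}\omega_j+1/N$. Lemma \ref{lem:pair} for $\Delta_2$ now gives \eqref{eq:tail}.

\textbf{Step 4: Bounding $Q_2$.} There are two cases.

\textit{Case 1: $\bar J\le J_u$.} Then $\bar J\le J_*$, and Lemma \ref{lem:pair} for $\Delta_3$ gives
\begin{equation}\label{eq:case1}
\lambda_{\bar J}\omega_{\bar J}+\sum_{j=\bar J}^{J_u}\bar e_j\omega_j\lesssim\Lambda .
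\end{equation}
Split $Q_2=Q'+Q''$, where $Q'=\ip{\kappa(H_{J_*}-\hat\tau)}{d_u}$ and $Q''=\ip{\kappa(\tau-H_{J_*})}{d_u}$. For $Q'$, telescope along $\hat\tau,H_{\bar J},H_{\bar J+1},\dots,H_{J_*}$ and apply \eqref{eq:cal} with index $u$. By \eqref{eq:D1} and \eqref{eq:D3},
\[
|Q'|\lesssim\omega_{\bar J}(\lambda_{\bar J}+\|b\|)+\sum_{j=\bar J}^{J_*-1}\omega_j(\bar e_j+\omega_j),
\]
and this is $O(\Lambda)$ by \eqref{eq:cross} and \eqref{eq:case1}.

For $Q''$, suppose first that $J_*=J_\tau\le J_u$. Then \eqref{eq:D2} gives $\|\tau^{(J_*)}-H_{J_*}\|\lesssim\omega_{J_*}$. Telescope along $H_{J_*},\tau^{(J_*)},\dots,\tau^{(J_u)},\tau$. Use \eqref{eq:cal} with index $u$ for all differences but the last, and \eqref{eq:acc} for the last. By Lemma \ref{lem:pair} for $\Delta_2$,
\[
|Q''|\lesssim\omega_{J_\tau}^2+\sum_{j=J_\tau}^{J_u}e_{\tau,j}\omega_j+1/N\lesssim\Lambda .
\]
Suppose instead that $J_*=J_u<J_\tau$. Write $d_u=(u^{(J_u)}-\hat u)+(u-u^{(J_u)})$. Apply \eqref{eq:weak} and \eqref{eq:acc} to the first part, and \eqref{eq:tail} to the second. This gives $|Q''|\lesssim(\bar e_{J_u}+\omega_{J_u})\omega_{J_u}+\Lambda$, which is $O(\Lambda)$ by \eqref{eq:cross} and \eqref{eq:case1}.

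\textit{Case 2: $J_u<\bar J$.} Now $J_*=J_u$, and Lemma \ref{lem:pair} for $\Delta_3$ gives
\begin{equation}\label{eq:case2}
\omega_{J_u}\lambda_{J_u}+\sum_{j=J_u}^{\bar J}e_{u,j}\lambda_j\lesssim\Lambda .
\end{equation}
Since $\tau-\hat\tau=d_\tau-b$,
\[
Q_2=\ip{\kappa(u^{(\bar J)}-\hat u)}{d_\tau-b}+\ip{\kappa(u-u^{(\bar J)})}{H_{\bar J}-\hat\tau}+\ip{\kappa(u-u^{(\bar J)})}{\tau-H_{\bar J}} .
\]
In the first term, $b$ contributes $O(\omega_{J_u}\|b\|)$. To bound the contribution of $d_\tau$, telescope along $\hat u,u^{(J_u)},\dots,u^{(\bar J)}$ and apply \eqref{eq:cal} with index $\tau$. The result is at most a constant times the left side of \eqref{eq:case2}, plus $O(1/N)$. The second term is $O(e_{u,\bar J}\lambda_{\bar J}+\omega_{J_u}\|b\|)$ by \eqref{eq:D3}. The third is $O(e_{u,\bar J}\lambda_{\bar J}+\Lambda)$ by \eqref{eq:tail}. Hence $|Q_2|\lesssim\Lambda$ by \eqref{eq:cross} and \eqref{eq:case2}.

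\textbf{Step 5: The martingale term.} On $\mathcal E$, \eqref{eq:D2} and \eqref{eq:D3} give $\|\hat\tau-\tau\|\lesssim\lambda_{\bar J}+\omega_{J_\tau}+\|b\|\lesssim\delta$. Off $\mathcal E$ all errors are bounded, and $\delta^2\ge1/M$. Together with \eqref{eq:acc}, this yields $\E\|\hat\eta-\eta\|^2\lesssim\delta^2$ for all four nuisance functions.

Let $\psi_i^*=\psi(\bZ_i;\mu,r,\tau,u)$. Because all the functions involved are bounded,
\[
|\psi_i-\psi_i^*|\lesssim\frac{I(A_i)}{h}\Big(\frac{R_i}{p}+1\Big)\sum_{\eta\in\{\mu,r,\tau,u\}}|\hat\eta_i-\eta|(A_i,\bX_i)+\frac1h\int I(t)|\hat\tau_i-\tau|(t,\bV_i)\,dt .
\]
Squaring, and using $\rho\le Bp$ and \eqref{eq:riesz}, we find
\begin{equation}\label{eq:L2}
ph\,\frac1n\sum_{i=1}^n\E(\psi_i-\psi_i^*)^2\lesssim\delta^2 .
\end{equation}
Since $\E_i\psi_i^*=\theta_h(a)$,
\[
\hat\theta(a)-\widetilde\theta(a)=\frac1n\sum_{i=1}^n\{\psi_i-\psi_i^*-\E_i(\psi_i-\psi_i^*)\}-Q_1-Q_2 .
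\]
The first term is an average of martingale differences, so its second moment is $O(\delta^2/M)$ by \eqref{eq:L2}. The terms $Q_1$ and $Q_2$ are $O(\Lambda)$ on $\mathcal E$ and $O(1)$ elsewhere. This proves the first inequality. The second follows from $\Var(\psi_i^*)\lesssim1/(ph)$ and $\delta\lesssim1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:product}}
\begin{proof}
For $\mu$, $r$ and $\tau$, use singleton codebooks containing the estimates, truncated to the permitted ranges. For $u=w/f$, include at level $j$ the zero function and all products $\check wq$, truncated to $[0,B]$. Here $q(t)$ ranges over step functions with $k\le c2^{2j/3}$ equal pieces on the window and values in $k^{-1}\mathbb Z\cap[0,B]$. For a small $c=c(B)$ there are at most $2^{2^j}$ such functions. The function $1/f$ is Lipschitz and at most $B$, and $w\le B^2$. Hence $e_{u,j}\le C(\epsilon_w+2^{-2j/3})$.

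Consider the summands of $\cD(e,z;e',z')$ at levels where $e_j\le\epsilon$ and $e'_j\le\epsilon'$. Every summand has $z_j<e_j$ or $z'_j<e'_j$, so their total is at most
\[
\epsilon'\sum_{j:z_j<\epsilon}z_j+\epsilon\sum_{j:z'_j<\epsilon'}z'_j\lesssim\epsilon\epsilon' .
\]
This bounds $\Delta_1$, and it bounds the summands of $\Delta_2$ and $\Delta_3$ with $2^{-2j/3}\le\epsilon_w$. The other summands total at most
\[
2M^{-1/2}\sum_{j\ge j_0}2^{j/2}\cdot2C2^{-2j/3}=o(M^{-1/2}),
\]
because $j_0\to\infty$. The bound on $\delta$ follows because at any crossing level either $J=j_0$ or $z_J\le\sqrt2\,e_{J-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}
\begin{proof}
Apply Theorem \ref{thm:oracle}, conditionally on the codebooks if they are random. It gives $\sqrt M\{\hat\theta(a)-\widetilde\theta(a)\}\overset{P}{\to}0$. The oracle summand is
\[
\psi^*=\frac{\kappa(A)}h\,u\Big\{\frac{R(Y-\mu)}{\rho}+\mu-\tau\Big\}+\frac1h\int\kappa(t)\tau(t,\bV)\,dt .
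\]
Its second term is a bounded function of $\bV$. Its first term has mean zero given $(A,\bV)$ and second moment $v^2/(ph)$, since $u=w/f$ and $R(Y-\mu)$ has mean zero given $(A,\bX)$. Thus both $ph\Var(\psi^*)$ and $ph\,\E\psi^{*2}$ equal $v^2+O(h)$. Moreover $|\psi^*|\lesssim1/(ph)$, so each summand of $\sqrt M\{\widetilde\theta(a)-\theta_h(a)\}$ is $O(M^{-1/2})$. The Lindeberg--Feller theorem gives the normal limit.

Since $\E\psi^{*4}\lesssim(ph)^{-3}$, the variance of $ph\,n^{-1}\sum_i\psi_i^{*2}$ is $O(1/M)$. By \eqref{eq:L2} and the triangle inequality, $\hat v/v\overset{P}{\to}1$.

Under the additional conditions, $v^2\to\sigma^2(a)\int K^2/f(a)$ and $\theta_h(a)=\theta(a)+\tfrac12h^2\theta''(a)\int y^2K(y)dy+o(h^2)$. The last term is $o((nh)^{-1/2})$, which proves \eqref{eq:zeng}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Both $\Delta$ and $\delta$ are nondecreasing in the profiles. The upper bound in (a) therefore follows from Theorem \ref{thm:oracle}. Sufficiency in (b) follows from Theorem \ref{thm:normal}, which applies to every sequence of laws. For the converse statements we compare one law with a mixture, using the $\chi^2$ method of \citet{ingster2003} and correlated perturbations as in \citet{robins2009}.

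\textbf{Step 1: Amplitudes.} Let $e,e'$ be nonincreasing sequences in $[0,1]$, with noise sequences $z,z'$. Let $J$ be the larger of their crossing levels, and assume $J>j_0$, since otherwise $\cD=\cD(e,z;e',z')$ is zero. Put $c=1/40$. We construct $\alpha_j\in[0,cz_j]$ and $\beta_j\in[0,cz'_j]$, vanishing outside $j_0\le j<J$, such that for all $j\ge0$
\begin{equation}\label{eq:amp}
\sum_{l>j}\alpha_l\le4ce_j,\qquad\sum_{l>j}\beta_l\le4ce'_j,\qquad\Gamma:=\sum_l\alpha_l\beta_l\asymp\cD .
\end{equation}
By symmetry we may suppose $J=J(e',z')$. Take $\beta_j=cz'_j$. Then $\sum_l\beta_l\le4cz'_{J-1}\le4ce'_{J-1}$, which gives the second bound.

Let $x_j=\min(e_j,z_j)$ for $j<J$, let $x_J=0$, and take $\alpha_j=c(x_j-x_{j+1})_+$. The sequence $x_j$ first increases and then is nonincreasing. Hence $\sum_{l>j}\alpha_l\le c\max_{l>j}x_l\le ce_j$. Finally $\cD=\sum_{j_0\le j<J}x_jz_j'$, and summation by parts gives
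\[
c^2\cD\ge\Gamma\ge c^2\sum_{j_0\le j<J}z_j'(x_j-x_{j+1})\ge c^2(1-2^{-1/2})\cD .
\]
Since $M\ge8$, we have $j_0\ge2$. Taking $j=0$ in \eqref{eq:amp} shows that both sequences sum to at most $1/10$, so $\Gamma\le1/100$ and $\cD\lesssim1$.

\textbf{Step 2: Three families of laws.} Let $\Xi$ be uniform on $[0,1]$. From its binary digits form independent random signs $\varsigma_{j,l}(\Xi)$, for $j_0\le j<J$ and $1\le l\le2^{2^{j-2}}$. For a vector of indices $\iota=(\iota_j)$, put
\[
\Sigma_\alpha=\sum_j\alpha_j\varsigma_{j,\iota_j}(\Xi),\qquad\Sigma_\beta=\sum_j\beta_j\varsigma_{j,\iota_j}(\Xi).
\]
Fix a smooth $\phi_0$ with values in $[0,1]$ and support in $(-1,1)$, such that $\phi_0(0)=1$ and $\int K\phi_0\ge1/2$. Let $\phi(t)=\phi_0((t-a)/h)$. Let $q(t)$ equal $1$ on the window, $-1$ on $(a+h,a+3h]$, and $0$ elsewhere. The doses range over $[a-1/2,a+1/2]$. With
\[
m=\tfrac12+\phi(A)(\Gamma-\Sigma_\beta),
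\]
define laws $P_\iota$ in one of the following three ways.
\begin{enumerate}
\item Take $(e,z;e',z')=(\eps_r,\lambda;\eps_\mu,\lambda)$. Let $\bV$ be constant and $\pi=1$, and let $\bS=\Xi$ be independent of $A$. Let $\rho=p(1+q\Sigma_\alpha)/2$ and $Y\sim\text{Bernoulli}(m)$. Then $\mu=m$ and $\tau=1/2+\Gamma\phi$.
\item Take $(e,z;e',z')=(\eps_u,\omega;\eps_\tau,\omega)$. Let $\bV=\Xi$, $\pi=1+q\Sigma_\alpha$ and $\rho=p/2$. Let $\bS\sim\text{Bernoulli}(m)$ and $Y\sim\text{Bernoulli}(1/4+\bS/2)$. Then $\mu=1/4+\bS/2$ and $\tau=1/4+m/2$.
\item Take $(e,z;e',z')=(\eps_u,\omega;\min(\eps_\mu,\eps_\tau),\lambda)$. Let $\bV=\Xi$, $\pi=1+q\Sigma_\alpha$ and $\rho=p/2$. Let $\bS$ be constant and $Y\sim\text{Bernoulli}(m)$. Then $\mu=\tau=m$.
\end{enumerate}
In each family let $P_0$ be the law with $\Sigma_\alpha=\Sigma_\beta=\Gamma=0$. Generating the variables in the order $\bV,A,\bS,R,Y$ from independent noises gives the causal assumptions. Assumption \ref{asm:4} holds with $f=1$. Also $p\sigma^2\ge2\cdot(3/16)/1.1^2$ and $\int K^2\ge1/2$, so $v\ge1/3$.

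Under $P_0$ we have $\theta=1/2$. Under every $P_\iota$ we have $\theta=1/2+\Gamma'\phi$, where $\Gamma'=\Gamma/2$ in the second family and $\Gamma'=\Gamma$ in the others. The two values of $\theta_h(a)$ thus differ by at least $\Gamma/4$.

\textbf{Step 3: Codebooks.} At level $j$, let the codebook of each nuisance function contain:
\begin{itemize}
\item its version under $P_0$;
\item its version with $\Sigma_\alpha=\Sigma_\beta=0$ and $\Gamma$ unchanged;
\item all versions with the two sums truncated at a level $l\in[j_0,j]$ and $\Gamma$ unchanged.
\end{itemize}
These sets are nested. Their size is at most $2$ for $j<j_0$, and at most $2+\sum_{l=j_0}^j2^{2^{l-1}}\le2^{2^j}$ otherwise. Each nuisance function is a $3$-Lipschitz function of at most one of the two sums, and $\nu$ has mass $2$. By \eqref{eq:amp}, $e_{\eta,j}\le12\sqrt2\,c\,\eps_{\eta,j}\le\eps_{\eta,j}$. So $P_0$ and all $P_\iota$ belong to $\cP(\cC,\eps)$.

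\textbf{Step 4: The mixture is close to $P_0^n$.} Under $P_0$, the variable $\Xi$ is independent of the rest of the observation, which we call $O$. Consider the expression
\begin{equation}\label{eq:lr}
(1+q\Sigma_\alpha)\{1\pm2\phi(\Gamma-\Sigma_\beta)\}.
\end{equation}
The likelihood ratio $L_\iota=dP_\iota/dP_0$ equals \eqref{eq:lr} in the second family, with the sign determined by $\bS$. In the first and third families it equals \eqref{eq:lr} when $R=1$, with the sign determined by $Y$. When $R=0$ it equals $1-pq\Sigma_\alpha/(2-p)$ in the first family and $1+q\Sigma_\alpha$ in the third.

Since $\E_0[\Sigma_\alpha\Sigma_\beta]=\Gamma$ and $q\phi=\phi$, we have $\E_0[L_\iota\mid O]=1$ in every case. Expanding in the signs gives
\[
L_\iota=1+\sum_{T\ne\emptyset}\ell_T(O)\prod_{j\in T}\varsigma_{j,\iota_j},
\]
where $T$ ranges over sets of levels and the coefficients do not depend on $\iota$.

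By Parseval's identity, $\sum_{T\ni j}\ell_T^2$ is the mean square of half the change in $L_\iota$ when the $j$th sign is flipped. For \eqref{eq:lr}, this half change is at most $1.22\alpha_j+2.2\beta_j$, whose square is at most $3\alpha_j^2+10\beta_j^2$. For the two expressions with $R=0$, it is at most $p\alpha_j$ and $\alpha_j$. It vanishes for doses outside a set of probability $4h$, and $P_0(R=1\mid A)=p/2$. In the three families, $n\E_0\sum_{T\ni j}\ell_T^2$ is therefore at most
\[
4N\{\tfrac p2(3\alpha_j^2+10\beta_j^2)+p^2\alpha_j^2\},\qquad4N(3\alpha_j^2+10\beta_j^2),\qquad4N(3\alpha_j^2+5p\beta_j^2),
\]
respectively. We have $\alpha_j\le cz_j$, $\beta_j\le cz_j'$ and $N\omega_j^2=pN\lambda_j^2=2^j$. Each of the three bounds is thus at most $52c^22^j\le2^j(\log2)/8$.

Let $\bar P$ be the uniform mixture of the $P_\iota^n$. For independent uniform $\iota$ and $\iota'$, put $T^*=\{j:\iota_j=\iota_j'\}$. Orthogonality of the products of signs gives $\E_0[L_\iota L_{\iota'}]=1+\sum_{\emptyset\ne T\subset T^*}\E_0\ell_T^2$. The events $j\in T^*$ are independent and have probabilities $2^{-2^j/4}$. Hence
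\[
1+\chi^2(\bar P,P_0^n)=\E_{\iota,\iota'}(\E_0L_\iota L_{\iota'})^n\le\E_{\iota,\iota'}\prod_{j\in T^*}2^{2^j/8}\le\prod_{j\ge j_0}(1+2^{-2^j/8}).
\]
Since $2^{j_0}\ge\log M$, the total variation distance $\mathrm{TV}(\bar P,P_0^n)$ tends to zero as $M\to\infty$, uniformly in all other parameters.

\textbf{Step 5: Conclusion.} For any estimator, the risks under $P_0^n$ and $\bar P$ add up to at least $(\Gamma/4)\{1-\mathrm{TV}(\bar P,P_0^n)\}$. For $M$ above an absolute constant, the three families thus give lower bounds of order $\Delta_1(\eps)$, $\Delta_2(\eps)$ and $\Delta_3(\eps)$.

For the term $M^{-1/2}$, use the third family with $\Sigma_\alpha=\Sigma_\beta=0$ and with $\Gamma$ replaced by $1/(4\sqrt M)$. Codebooks of size two represent this law and $P_0$ exactly, and $v\ge1/3$ still holds. The $\chi^2$ divergence for one observation is at most $1/(4n)$, so the total variation distance for the sample is below $1/2$. This gives a lower bound of order $M^{-1/2}$. It also covers bounded $M$, because $\cD\lesssim1$. Part (a) follows.

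For (b), suppose that $\sqrt M\Delta(\eps)$ does not tend to zero. Along a subsequence, one of the families has $\sqrt M\Gamma$ bounded away from zero. Since $v\lesssim1$, uniform asymptotic normality would give $P_0^n(\check\theta\le1/2)\to1/2$ and $\limsup\bar P(\check\theta\le1/2)<1/2$. This contradicts Step 4.

For (c), use the second family with the amplitudes for $(\eps_u,\omega;\eps_\tau,\lambda)$. Step 3 is unchanged, and $\mu$ is represented exactly. Once $\bS$ is deleted, $Y$ is Bernoulli with mean $1/2+\phi(\Gamma-\Sigma_\beta)/2$ given $(A,\bV)$. The likelihood ratio is then that of the third family with $\phi$ halved, so the bound in Step 4 applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:poly}}
\begin{proof}
Consider a pair with exponents $s,s'$ and sample sizes $m,m'$. Up to constants, its crossing levels are at $2^j=k$ and $2^j=k'$, and both are much larger than $2^{j_0}$. Suppose $k\le k'$. The summand of $\cD$ is $2^j/\sqrt{mm'}$ below $k$, and $2^{j(1/2-s)}/\sqrt{m'}$ between $k$ and $k'$. Both pieces are geometric with ratio different from one. The sum therefore has the order of its values at the two crossing levels, which are $k/\sqrt{mm'}$ and $k'^{-(s+s')}$. This proves the formula. When $s,s'<1/2$, the summands increase and the second value dominates.

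Suppose $m,m'\ge M$ and $s>1/2$, where $k$ and $k'$ may now be in either order. Then $k/\sqrt{mm'}=o(m'^{-1/2})$ and $k'^{-(s+s')}=o(m'^{-1/2})$, so $\Theta=o(M^{-1/2})$. The same holds if $s'>1/2$.

It remains to treat pairs with both exponents below $1/2$. For $\Delta_1$ we then have $\sqrt M\Delta_1\to\infty$, which gives (i). For $\Delta_2$ we have $\Delta_2\asymp N^{-(s_\tau+s_u)/(1+2\min(s_\tau,s_u))}$, which gives the first bound in \eqref{eq:zeta}. For $\Delta_3$ we have
\[
\Delta_3\asymp\min\Big\{M^{-\frac{\bar s+s_u}{1+2\bar s}},\,N^{-\frac{\bar s+s_u}{1+2s_u}}\Big\}.
\]
The first entry is of larger order than $M^{-1/2}$. Thus $\sqrt M\Delta_3\to0$ exactly when $\zeta$ exceeds the second bound in \eqref{eq:zeta}. If $\bar s>1/2$, that bound is below one and imposes no restriction. This gives (ii).
\end{proof}

\end{document}
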